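# FALSE DISCOVERY PROPORTIONS OF MONOTONE PROCEDURES: SHARP EXPONENTIAL BOUNDS AND ATTAINABLE POWER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Control of the false discovery rate (FDR) at level $\alpha$ bounds only the mean of the false discovery proportion (FDP). In general it gives no more than $P(\mathrm{FDP}\ge x\alpha)\le 1/x$, and a positive FDR of at most $\alpha/p$, where $p$ is the probability of a discovery. We show that both bounds improve exponentially for monotone procedures, that is, nonrandomized procedures whose number of rejections cannot fall when a p-value is lowered. Suppose such a procedure rejects the smallest p-values and controls the FDR for all independent p-values, and the data are independent with continuous concave alternative distributions. If only outcomes with at least $k$ rejections are counted, the bounds become $e^{-x/e}$ for $x\ge e$ and $e\alpha\log(1/p)$ for $p\le 1/e$. This holds up to an increase in $\alpha$ that vanishes as $k\to\infty$, uniformly in the procedure, the model and the number of hypotheses. Both bounds are sharp. For mixture models whose alternative density decreases strictly to zero, we determine all limit laws of the FDP when $k\to\infty$, and the maximal asymptotic power of monotone procedures. This power exceeds that of the oracle Benjamini-Hochberg procedure exactly when randomization would help, but below the intrinsic bound of Chi and Tan it is exponentially small in $1/\alpha$.

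**Key words and phrases:** Criticality, false discovery excessive probability, false discovery rate, monotone procedure, positive false discovery rate, sharp threshold.

## 1. Introduction

The false discovery rate of Benjamini and Hochberg (1995) is the mean of $\mathrm{FDP}=V/(R\vee1)$, where $R$ is the number of rejections and $V$ the number of false ones. Two other error rates say more about a reported list of discoveries. The false discovery excessive probability is $\mathrm{FDEP}_c=P(\mathrm{FDP}>c)$ (Genovese and Wasserman (2004), Lehmann and Romano (2005)). The positive FDR is $\mathrm{pFDR}=E[\mathrm{FDP}\mid R>0]$ (Storey (2003)). From $\mathrm{FDR}\le\alpha$ one obtains

$$
P(\mathrm{FDP}\ge c)\le\frac{\alpha}{c},\qquad \mathrm{pFDR}\le\frac{\alpha}{P(R>0)}. \tag{1.1}
$$

Chi and Tan (2008) showed why the gap matters. Each mixture model has a bound $\beta_*$, possibly close to 1, below which no procedure can bring the pFDR. A procedure with FDR level $\alpha<\beta_*$ can escape this bound by gambling: (1.1) allows it to report a long and mostly false list with probability $\alpha/\beta_*$.

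The Benjamini-Hochberg (BH) procedure does not use this freedom, since its number of rejections stays bounded in that case (Chi (2007); see also Genovese and Wasserman (2002)). Plug-in versions have critical values too (Neuvial (2013)). Optimal procedures do use it. Heller and Rosset (2021) found that, for a known model with weak signals, the most powerful FDR procedure rejects either nothing or a great deal. Nie and Wu (2023) proved that the asymptotically optimal tradeoff comes from randomizing between two thresholds.

These results concern either particular procedures or completely unrestricted ones. Between them lies the class of *monotone* procedures, which are nonrandomized and never reject fewer hypotheses when the evidence gets stronger. It contains all step-up and step-down procedures with fixed critical values, the adaptive procedures of Storey, Taylor and Siegmund (2004) and Benjamini, Krieger and Yekutieli (2006), and the closed BH procedure of Goeman (2026). This article determines what FDR control guarantees in this class, and how much power it allows.

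Monotonicity does not rule out gambling. The rule that rejects everything if the largest of $n$ p-values is at most $\exp\{-1/(e\alpha n)\}$, and nothing otherwise, is monotone and has FDR at most $\alpha$ under independence. Our first result is that rules of this kind are the worst case. Consider any monotone procedure that rejects the smallest p-values and has FDR level $\alpha$ under independence. For independent data with continuous concave alternatives, we prove

$$
\sup_{0<s\le1}\ s\int_0^1P(\mathrm{FDP}>c,\ R\ge k)^s\,dc\ \le\ \alpha+\varepsilon_k, \tag{1.2}
$$

where $\varepsilon_k\to0$ depends on $k$ alone. The case $s=1$ is just FDR control. The other values of $s$ improve both parts of (1.1) exponentially. No symmetry of the procedure is assumed, and the false nulls may be fixed or random, heterogeneous, and arbitrarily sparse.

Our second result is that there is no further constraint. In mixture models whose alternative density decreases strictly to zero, every law on the feasible range that satisfies (1.2) with $\varepsilon_k=0$ is a limit law of the FDP. We also characterize what one procedure can achieve in finitely many such models at once, and find the exact asymptotic power available to monotone procedures.

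The proof treats a gamble as a coin flipped collectively by the p-values, which false nulls can bias. That small coalitions can bias such coins is the theme of Ben-Or and Linial (1985) and Kahn, Kalai and Linial (1988). Uniformity in $n$ comes from Bourgain's theorem in the appendix to Friedgut (1999), and the exponent $s$ from a classical inequality of reliability theory.

Section 2 gives the setup and Section 3 the bounds. Section 4 constructs procedures that attain them, Section 5 treats power, and Section 6 contains remarks. All proofs are in the Appendix.

## 2. Setup

There are $n$ nulls, with p-values $\xi_i$ and labels $H_i$, where $H_i=1$ means that the $i$th null is false. In a *model*, the pairs $(\xi_i,H_i)$ are independent and

$$
P(H_i=1)=\pi_i,\qquad \xi_i\mid H_i=0\sim\mathrm{Uniform}(0,1),\qquad \xi_i\mid H_i=1\sim G_i,
$$

with arbitrary $\pi_i\in[0,1]$ and distribution functions $G_i$ on $[0,1]$. Fixed labels correspond to $\pi_i\in\{0,1\}$. Put $F_i(t)=(1-\pi_i)t+\pi_iG_i(t)$, and let $F$ and $\pi$ be the averages of the $F_i$ and the $\pi_i$. With $F^{-1}(u)=\min\{t\in[0,1]:F(t)\ge u\}$, define

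$$
m(u)=\frac{(1-\pi)F^{-1}(u)}{u},\quad 0<u\le1,\qquad m(0)=0 .
$$

When there are no atoms, this is the population FDP of the smallest fraction $u$ of the p-values. We use three nested classes of models.

- A model is *regular* if no $G_i$ has an atom and $F(t)/t$ is nonincreasing. Concavity of the $G_i$ suffices for the second condition. In a regular model $m$ is nondecreasing.
- A *concave mixture* is a regular model with $\pi_i\equiv\pi$ and $G_i\equiv G$ concave. Its intrinsic bound, in the sense of Chi and Tan (2008), is $\beta_*=m(0+)$.
- A *pure model* is a concave mixture with $0<\pi<1$ whose alternative density is strictly decreasing with limit 0 at 1. One-sided normal location tests and $\mathrm{Beta}(1,b)$ alternatives with $b>1$ are examples.

A *procedure* is a Borel map $\delta:[0,1]^n\to\{0,1\}^n$, with $R=\sum_i\delta_i$. It is *monotone* if $R$ is nonincreasing in each p-value, and *ordered* if it rejects the $R$ smallest p-values, with ties broken in any way. It has *FDR level* $\alpha$ if $E[\mathrm{FDP}]\le\alpha$ in every model. This is the usual strong control under independence. It has *FDEP level* $(\alpha,\gamma)$ if $P(\mathrm{FDP}>\alpha)\le\gamma$ in every model. Throughout, $\alpha,\gamma\in(0,1)$.

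**Notation.** For a random variable $Z\in[0,1]$, let

$$
\|Z\|=\sup_{0<s\le1}\ s\int_0^1P(Z>c)^s\,dc .
$$

The integral is the proportional hazards premium of Wang (1995). Clearly $EZ\le\|Z\|\le\operatorname{ess\,sup}Z$. Also let

$$
\psi(x)=\begin{cases}1,&0\le x\le1,\\ 1/x,&1\le x\le e,\\ e^{-x/e},&x\ge e.\end{cases}
$$

## 3. Exponential Bounds

The basic result assumes no error control. It says that an exceedance of probability $q$ in one model forces an exceedance $s$ times as large, of probability about $q^s$, in another.

**Theorem 3.1.** (Transfer) *For each $\varepsilon\in(0,1)$ there is $k_0(\varepsilon)$ with the following property. Let $n\ge1$, $k\ge k_0(\varepsilon)$ and $s\in[\varepsilon,1]$. For every monotone ordered procedure and every regular model $P$, there is a model $Q$ such that*

$$
Q(\mathrm{FDP}>sc-\varepsilon)\ \ge\ P(\mathrm{FDP}>c,\ R\ge k)^s-\varepsilon,\qquad 0\le c\le1. \tag{3.1}
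$$

*If $R$ is symmetric in the p-values and $P$ is a concave mixture, $k_0$ can be taken polynomial in $1/\varepsilon$.*

An error guarantee must hold under $Q$ as well as $P$, and this gives the bounds.

**Theorem 3.2.** (Exponential bounds) *Let $\delta$ be monotone and ordered, $P$ regular, and $k\ge k_0(\varepsilon)$. Put $Z=\mathrm{FDP}\cdot\mathbf 1\{R\ge k\}$ and $p=P(R\ge k)$.*

(a) *If $\delta$ has FDR level $\alpha$, then $\|Z\|\le a$ under $P$, where $a=\alpha+2\varepsilon$. Consequently,*

$$
P(\mathrm{FDP}\ge c,\ R\ge k)\le\psi(c/a),\qquad c>0, \tag{3.2}
$$

$$
E[\mathrm{FDP}\mid R\ge k]\le e\,a\log(1/p)\qquad\text{if }0<p\le1/e. \tag{3.3}
$$

(b) *If $\delta$ has FDEP level $(\alpha,\gamma)$, then*

$$
P(\mathrm{FDP}>c,\ R\ge k)\le(\gamma+\varepsilon)^{c/(\alpha+\varepsilon)},\qquad c\ge\alpha+\varepsilon. \tag{3.4}
$$

The left side of (3.3) is the pFDR of the procedure that withholds lists shorter than $k$.

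In the supercritical case $\alpha<\beta_*$, the intrinsic bound now restricts FDR and FDEP procedures as follows.

**Corollary 3.1.** *Let $P_n$ be concave mixtures with $\beta_*\ge\beta>\alpha$, and let $k_n\to\infty$. For monotone procedures, ordered or not, $\limsup_nP_n(R\ge k_n)$ is at most $\psi(\beta/\alpha)$ at FDR level $\alpha$, and at most $\gamma^{\beta/\alpha}$ at FDEP level $(\alpha,\gamma)$.*

For $\alpha=0.05$ and $\beta=0.9$, the bound $\alpha/\beta\approx0.056$ given by (1.1) becomes $\psi(18)\approx0.0013$.

**Example 3.1.** Reject all nulls if $\max_i\xi_i\le e^{-y/n}$, and none otherwise. Given that $\nu n$ nulls are true, this rule rejects with probability at most $e^{-\nu y}$, and then $\mathrm{FDP}=\nu$. In a pure model it rejects with probability tending to $e^{-(1-\pi)y}$, and its FDP then tends to $1-\pi$.

(1) For $y=1/(e\alpha)$ the rule has FDR level $\alpha$, because $\nu e^{-\nu y}\le1/(ey)$. Taking $1-\pi$ just above $c$ shows that the exponential part of (3.2) is asymptotically sharp.

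(2) For $y=\alpha^{-1}\log(1/\gamma)$ it has FDEP level $(\alpha,\gamma)$. The same choice of $\pi$ shows that (3.4) is asymptotically sharp.

## 4. Procedures That Attain the Bounds

### 4.1. Motivation

Let $Y=-n\log\max_i\xi_i$, and let $Y_\nu$ denote an exponential variable with rate $\nu$. If $\nu n$ nulls are true, $Y$ is stochastically at most $Y_\nu$, whatever the other p-values are. In a pure model, $Y$ converges in law to $Y_{1-\pi}$. Thus $Y$ is a monotone source of randomness that false nulls can improve only by replacing true nulls.

A procedure does not know the model, so we consider several models at once. Fix pure models $P_1,\dots,P_J$, with marginal distribution functions $F^{(j)}$ and null probabilities $\nu_j$. For each, specify a target $X_j\in[0,1]$ for $R/n$, with survival function $T_j(u)=P(X_j>u)$. Call the targets *attainable* if some sequence of monotone ordered procedures with FDR level $\alpha$ satisfies

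$$
\liminf_nP_j(R/n>u)\ge T_j(u),\qquad 0\le u<1,\quad 1\le j\le J .
$$

### 4.2. Description

Put $\rho_j(y)=\sup\{u\in[0,1):T_j(u)>e^{-\nu_jy}\}$, with $\sup\emptyset=0$. This function is nondecreasing, and right continuity of $T_j$ gives

$$
P(\rho_j(Y_\nu)>u)=T_j(u)^{\nu/\nu_j}. \tag{4.1}
$$

Let $\hat F$ be the empirical distribution function of the p-values. Put $d_n=n^{-1/3}$ and fix $\eta\in(0,1)$.

**Procedure for given targets:** *Let $\hat X$ be the largest $\rho_j(Y)$ among those $j$ with $\hat F\ge F^{(j)}-d_n$ on $[0,1]$, or 0 if there are none. Reject the $R$ smallest p-values, where*

$$
R=\lfloor(1-\eta)n\hat X\rfloor\,\mathbf 1\{\hat X>\eta\}. \tag{4.2}
$$

This procedure is monotone, since lowering a p-value cannot decrease $\hat F$ or $Y$.

### 4.3. Asymptotic results

For nonempty $I\subset\{1,\dots,J\}$, put $F_I=\max_{j\in I}F^{(j)}$ and $\nu_I=\min_{j\in I}\nu_j$. Let $a_I(u)=F_I^{-1}(u)/u$, with $a_I(0)=0$.

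**Theorem 4.1.** (Simultaneous attainability) *The targets are attainable if and only if*

$$
\nu\,E\Big[a_I\Big(\max_{j\in I}\rho_j(Y_\nu)\Big)\Big]\le\alpha\qquad\text{for all nonempty } I\text{ and }0<\nu\le\nu_I. \tag{4.3}
$$

*The condition is necessary even for attainment along a subsequence. When it holds, procedure (4.2), with $\eta=\eta_n\to0$ slowly enough, has FDR level $\alpha$ for all large $n$ and attains the targets.*

So in any finite family of pure models, whatever a monotone ordered procedure achieves can be matched using only a coarse check of $\hat F$ and the largest p-value. The case $J=1$ gives the converse to Theorem 3.2(a).

**Corollary 4.1.** (All limit laws) *Fix a pure model. Consider sequences of monotone ordered procedures with FDR level $\alpha$ that make either no rejections or at least $k_n$, for some $k_n\to\infty$. A random variable $Z$ is the limit in law of the FDP of such a sequence if and only if*

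$$
Z\in\{0\}\cup[\beta_*,1-\pi]\ \text{ a.s.}\qquad\text{and}\qquad\|Z\|\le\alpha .
$$

*In particular, for $\alpha\vee\beta_*<c\le1-\pi$, there is such a sequence with $P(R>0)\to\psi(c/\alpha)$ and with $\mathrm{FDP}\to c$ in probability given $R>0$. Thus (3.2) and (3.3) are asymptotically sharp.*

## 5. Power

Fix a pure model and $0<\alpha<1-\pi$, and measure power by $E(R-V)/(n\pi)$. Define $w$ on $[0,1-\pi]$ by $w=0$ on $[0,\beta_*]$ and $w(m(u))=G(F^{-1}(u))$ for $0<u\le1$. This continuous function is the limiting power of the oracle BH procedure, which runs BH at level $c/(1-\pi)$ to obtain FDR $c$. Drawing $c$ at random gives the concave envelope

$$
\overline W(\alpha)=\max\{Ew(Z):0\le Z\le1-\pi,\ EZ\le\alpha\}.
$$

This is the convexification that appears in Nie and Wu (2023).

Let $W(\alpha)$ be the supremum of the upper limit of power over all sequences of monotone procedures with FDR level $\alpha$, ordered or not.

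**Theorem 5.1.** (Power of monotone procedures) *In a pure model,*

$$
W(\alpha)=\max\{Ew(Z):0\le Z\le1-\pi,\ \|Z\|\le\alpha\}. \tag{5.1}
$$

*Hence $w(\alpha)\le W(\alpha)\le\overline W(\alpha)$, and the following hold.*

(a) *$W(\alpha)>w(\alpha)$ if and only if $\overline W(\alpha)>w(\alpha)$.*

(b) *If $\alpha<\beta_*$, then $0=w(\alpha)<W(\alpha)\le\psi(\beta_*/\alpha)$.*

(c) *If $\beta_*>0$, then $\alpha\log W(\alpha)\to-\beta_*/e$ as $\alpha\to0$, whereas $\overline W(\alpha)\ge\alpha/(1-\pi)$.*

The bound $\beta_*$, introduced for the pFDR, therefore also sets the exact exponential rate at which monotone FDR procedures lose power.

The optimal procedure depends on the model. By the next result, a gain in one supercritical model must be paid for in a subcritical one.

**Corollary 5.1.** *Consider a sequence of monotone ordered procedures with FDR level $\alpha$. Suppose that it matches the oracle BH procedure in every pure model with $\beta_*<\alpha<1-\pi$, in the sense that $P(R/n>u)\to1$ whenever $m(u)<\alpha$. Then $R/n\to0$ in probability in every pure model with $\beta_*>\alpha$.*

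## 6. Remarks

First, the restriction to long lists is necessary. When all nulls are true, the BH procedure has $\mathrm{FDP}=1$ with probability $\alpha$. Randomization must also be excluded, since rejecting everything with probability $\alpha$ controls the FDR.

Second, the proof of Theorem 3.1 uses the monotonicity of $F(t)/t$ only to make $m$ nondecreasing. Replacing $m(u)$ by $\inf_{v\ge u}m(v)$ in the sets $A_l$ of that proof extends Theorems 3.1 and 3.2 to all models without atoms. The FDP under $P$ is then replaced by the least FDP among the ordered lists of length at least $R$.

Third, the general constant $k_0$ inherited from Bourgain's theorem is very large, and we do not know its correct order. The extremal procedures show what an FDR guarantee permits, and are not proposed for data analysis. Dependent data are not covered.

## Appendix: Proofs

A Borel set $A\subset[0,1]^n$ is *lower* if $x\in A$ and $y\le x$ coordinatewise imply $y\in A$. In A1 and A2, fix $\theta,\eta\in(0,1/2)$, put $d=\theta/2$, and call $(1-d,1]$ the *top cell*. A set or function is *flat* if moving a coordinate within the top cell has no effect on it. Define the distribution functions

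$$
D_t(u)=u+tu(1-u),\qquad \Lambda_s(u)=\min\{(1+\theta)u,\ 1-s(1-\theta)(1-u)\},
$$

for $0\le t\le\theta$ and $0<s\le1$.

### A1. Forcing a flat set

Let $f$ be a $\pm1$-valued function of iid variables with finite range. Write $f=\sum_Sf^{=S}$ for its Hoeffding decomposition. Its total influence is $\mathrm{Inf}(f)=\sum_iE\,\mathrm{Var}_i(f)$, where $\mathrm{Var}_i$ is the variance in coordinate $i$ with the others fixed. We use Bourgain's theorem in the form given by O'Donnell (2014, Theorem 10.47).

*For $0<v<1/2$ and $b=\mathrm{Inf}(f)/v$, one can assign to each $x$ a family $\mathcal F_x$ of at most $\exp(O(b^2))$ sets, each of size at most $b$, such that $E\sum_{S\notin\mathcal F_x}f^{=S}(x)^2\le2v$. The implied constant is absolute.*

Suppose $\mathrm{Inf}(\mathbf 1_B)\le I_0$ and $\mathrm{Var}(\mathbf 1_B)\ge v>0$, and take $f=2\cdot\mathbf 1_B-1$. Then $E\sum_{\emptyset\ne S\in\mathcal F_x}f^{=S}(x)^2\ge2v$. For nonempty $S$,

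$$
f^{=S}(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}\big(E[f\mid x_T]-Ef\big).
$$

Hence there are $L\ge1$ and $\tau>0$, depending only on $I_0$ and $v$, such that

$$
|P(B\mid x_T)-P(B)|\ge\tau\quad\text{for some }T\text{ with }|T|\le L\text{ and some }x_T. \tag{A.1}
$$

**Lemma A.1.** *There is $K=K(\theta,\eta)$ such that, for every $n$ and every flat lower set $B$ of Lebesgue measure at least $\eta$, some index set $S$ with $|S|\le K$ has the following property. If the coordinates in $S$ are 0 and the others are iid $D_\theta$, then $B$ has probability at least $1-\eta$. For symmetric $B$, one can take $K=O(\theta^{-4}\log(1/(\theta\eta)))$.*

**Proof.** Partition $[0,1-d]$ into right-closed cells of length at most $\eta/(2n)$, and add the top cell. Replace $B$ by the set of points that lie in $B$ after each coordinate is rounded up to the end of its cell. Rounding one coordinate costs measure at most $\eta/(2n)$, because $B$ is lower and flat. We may therefore assume that $B$ is a union of products of cells and has measure at least $\eta/2$.

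Let $h(S,t)$ be the probability of $B$ when the coordinates in $S$ are 0 and the others are iid $D_t$. It is a nondecreasing polynomial in $t\in[0,\theta]$. Given the other coordinates, the section of $B$ in direction $i$ is an initial interval, of length $b_i$ say. Differentiating the product density gives the Margulis-Russo formula

$$
\partial_th=\sum_{i\notin S}E[b_i(1-b_i)].
$$

Since $D_t(b)(1-D_t(b))\le2b(1-b)$, we have $\mathrm{Inf}(\mathbf 1_B)\le2\,\partial_th$ under this law.

Take $L,\tau$ from (A.1) for $I_0=2/\theta$ and $v=\eta^2/2$, and put $\tau'=\tau(d/2)^L$. Choose $S$ and $t\in[0,\theta]$ to maximize

$$
h(S,t)-\frac t\theta-\frac{\tau'|S|}{2L}. \tag{A.2}
$$

The maximum is at least $h(\emptyset,0)\ge\eta/2$. So $h=h(S,t)\ge\eta/2$, $t<\theta$, and $|S|\le K:=2L/\tau'$. Optimality in $t$ gives $\partial_th\le1/\theta$.

Suppose $h<1-\eta$. Then (A.1) applies to the coordinates outside $S$. The function $\varphi(x_T)=P(B\mid x_T)$ is nonincreasing and has mean $h$. If it takes a value at least $h+\tau$, then $\varphi(0)\ge h+\tau$. Otherwise it takes a value at most $h-\tau$, and so it does when all coordinates in $T$ lie in the top cell. That event has probability $\omega\ge(d/2)^L$, whence

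$$
h\le(1-\omega)\varphi(0)+\omega(h-\tau)\le\varphi(0)-\omega\tau .
$$

In both cases $h(S\cup T,t)=\varphi(0)\ge h+\tau'$. This increases (A.2), a contradiction. Thus $h(S,\theta)\ge h\ge1-\eta$.

Now let the original set $B$ be symmetric, and put $K=\lceil C\theta^{-4}\log(1/(\theta\eta))\rceil$ for a large absolute constant $C$. If $n\le K$, let $S$ contain all indices. Otherwise take any $S$ of size $K$. For integers $r$ with $K/2\le r\le r_1:=\lfloor n(1-d/2)\rfloor$, define $u_r$ by $D_{\theta/2}(u_r)=r/n$. Then

$$
r-nu_r=nD_\theta(u_r)-r\ge\theta dr/8,\qquad u_{r_1}\ge1-d .
$$

Bernstein's inequality bounds by $e^{-c\theta^4r}$, with $c>0$ absolute, both the Lebesgue measure of $\{x_{(r)}\le u_r\}$ and the probability of $\{x_{(r)}>u_r\}$ under the law in the lemma. These bounds sum to less than $\eta$. So $B$ contains a point with $x_{(r)}>u_r$ for all these $r$. By flatness, its coordinates of rank at least $r_1$ can be raised to 1. With probability at least $1-\eta$, a sample from the law in the lemma lies below this point after sorting, and hence belongs to $B$. ∎

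### A2. Forcing a general lower set

The next inequality is known from reliability theory and percolation; see Block and Savits (1976) and Grimmett (1999, Section 2.5). We include its short proof.

**Lemma A.2.** *Let $\mu_s$ be the product law whose coordinates have distribution function $u^s$, $0<s\le1$. Then $\mu_s(A)\ge\mu_1(A)^s$ for every lower set $A$.*

**Proof.** Use induction on the dimension, dimension 0 being trivial. Let $\varphi(u)$ be the $\mu_1$-measure of the section of $A$ at $x_1=u$, and let $\Phi(u)=\int_0^u\varphi$. As $\varphi$ is nonincreasing, $\Phi(u)\ge u\varphi(u)$, so $(\Phi^s)'\le su^{s-1}\varphi^s$ almost everywhere. Therefore

$$
\mu_1(A)^s=\Phi(1)^s\le\int_0^1su^{s-1}\varphi(u)^s\,du\le\mu_s(A),
$$

where the last step is the induction hypothesis. ∎

**Lemma A.3.** *Let a lower set $A$ have probability $q$ under independent coordinates with distribution functions $F_1,\dots,F_n$. There is $S$ with $|S|\le K(\theta,\eta)$ such that*

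$$
Q(A)\ge(1-\eta)(q-\eta)_+^s
$$

*for every $s\in(0,1]$ and every product law $Q$ under which the coordinates in $S$ are 0 and each other coordinate $i$ has distribution function at least $\Lambda_s\circ F_i$.*

**Proof.** By the quantile transformations we may assume $F_i(u)=u$. We may also assume $q>\eta$.

Let $\varphi(x)$ be the probability of landing in $A$ when the coordinates of $x$ that lie in the top cell are redrawn independently and uniformly from that cell. This function is nonincreasing and flat, with mean $q$. So $B=\{\varphi\ge q-\eta\}$ is a flat lower set of measure at least $\eta$. Take $S$ from Lemma A.1.

Draw $x$ from the law in that lemma. Then replace each coordinate in the top cell by $1-d+dU^{1/s}$, using independent uniform variables $U$. By Lemma A.2, the result lies in $A$ with conditional probability at least $\varphi(x)^s$. Its unconditional probability of lying in $A$ is therefore at least $(1-\eta)(q-\eta)^s$.

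The coordinates outside $S$ are now iid, with distribution function $\tilde D$ say. Since $A$ is lower, it remains to check that $\tilde D\le\Lambda_s$. For $u\le1-d$,

$$
\tilde D(u)=D_\theta(u)\le(1+\theta)u,\qquad 1-\tilde D(u)\ge(1-\theta)(1-u).
$$

For $u>1-d$ we have $(1+\theta)u\ge1$. Writing $z=1-(1-u)/d$ and using $1-z^s\ge s(1-z)$,

$$
1-\tilde D(u)\ge(1-\theta)d(1-z^s)\ge s(1-\theta)(1-u).
$$

This proves the lemma. ∎

### A3. Proofs for Section 3

Let $V_r$ be the number of true nulls among the $r$ smallest p-values. For $\theta\in(0,1/2)$, put $\kappa(k)=4\sum_{r\ge k}e^{-\theta^2r/3}$.

**Lemma A.4.** (a) *In a model without atoms, with probability at least $1-\kappa(k)$,*

$$
|V_r/r-m(r/n)|\le2\theta\qquad\text{for all }k\le r\le n .
$$

(b) *Let $F$ be a distribution function on $[0,1]$ without atoms, and let $\nu\ge0$ be such that $F(t)-\nu t$ is nondecreasing. Let $Q'$ be a model without atoms, with average null probability $(1-\theta)\nu$ and average distribution function at most $(1+\theta)F$. Obtain $Q$ by making at most $\theta k$ of the nulls false with p-value 0. Then, with $Q$-probability at least $1-\kappa(k)$,*

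$$
\frac{V_r}{r}\ge\frac{\nu F^{-1}(r/n)}{r/n}-5\theta\qquad\text{for all }k\le r\le n .
$$

**Proof.** (a) Let $N$ count the p-values at most $F^{-1}(r/n)$, and $N_0$ those among them from true nulls. Their means are $r$ and $r\,m(r/n)$, and their variances are at most $r$. Also $|V_r-N_0|\le|N-r|$. By Bernstein's inequality, each count differs from its mean by more than $\theta r$ with probability at most $2e^{-\theta^2r/3}$. Sum over $r$.

(b) The function $\nu F^{-1}$ is 1-Lipschitz and vanishes at 0. So the function $m$ of the model $Q'$ is at least

$$
\frac{(1-\theta)\nu F^{-1}(u/(1+\theta))}{u}\ge\frac{\nu F^{-1}(u)}{u}-2\theta .
$$

Apply (a) to $Q'$. Making one null false with p-value 0 lowers $V_r$ by at most 1. ∎

**Proof of Theorem 3.1.** Put $\theta=\varepsilon/8$ and $\eta=\frac12(\varepsilon/2)^{1/\varepsilon}$. Choose $k_0$ so that

$$
\kappa(k_0)\le\eta,\qquad \theta k_0\ge(1+1/\theta)K(\theta,\eta).
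$$

For integers $0\le l\le1/\theta$, let $A_l=\{R\ge k,\ m(R/n)\ge l\theta\}$. These sets are lower, because the procedure is monotone and $m$ is nondecreasing. Let $S$ be the union of the index sets that Lemma A.3 gives for them. Then $|S|\le\theta k$.

Define $Q'$ by giving coordinate $i$ the marginal distribution function $\Lambda_s\circ F_i$ and the null probability $s(1-\theta)(1-\pi_i)$. This is a model, because $\Lambda_s$ has slope at least $s(1-\theta)$, so that $\Lambda_s(F_i(t))-s(1-\theta)(1-\pi_i)t$ is nondecreasing. Obtain $Q$ by making the nulls in $S$ false with p-value 0.

Fix $c$, put $T=P(\mathrm{FDP}>c,R\ge k)$, and choose $l$ with $l\theta\le(c-2\theta)_+<(l+1)\theta$. Lemma A.4(a) gives $P(A_l)\ge T-\eta$. Lemma A.3 then gives $Q(A_l)\ge(1-\eta)(T-2\eta)_+^s$.

Apply Lemma A.4(b) with $\nu=s(1-\pi)$. On $A_l$, apart from an event of $Q$-probability at most $\eta$,

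$$
\mathrm{FDP}\ge s\,m(R/n)-5\theta\ge sl\theta-5\theta>sc-\varepsilon .
$$

The left side of (3.1) is thus at least

$$
(1-\eta)(T-2\eta)_+^s-\eta\ \ge\ T^s-(2\eta)^s-2\eta\ \ge\ T^s-\varepsilon .
$$

If $R$ is symmetric and $P$ is a concave mixture, the sets $B$ in Lemma A.3 are symmetric. The last part of Lemma A.1 then makes $k_0$ polynomial in $1/\varepsilon$. ∎

**Proof of Theorem 3.2.** (a) Let $T(c)=P(Z>c)$. For $s\ge\varepsilon$, Theorem 3.1 gives

$$
\alpha+\varepsilon\ge E_Q[\mathrm{FDP}+\varepsilon]\ge s\int_0^1Q(\mathrm{FDP}+\varepsilon>sc)\,dc\ge s\int_0^1T(c)^s\,dc-\varepsilon .
$$

For $s<\varepsilon$ we have $s\int_0^1T^s\le\varepsilon$. Hence $\|Z\|\le a$.

It follows that $sc\,P(Z\ge c)^s\le a$ for all $s\in(0,1]$. Taking $s=\min(1,ea/c)$ gives (3.2). Since $T\le p$, we have $T^s\ge p^{s-1}T$, so $EZ/p\le a/(sp^s)$. Taking $s=1/\log(1/p)$ gives (3.3).

(b) For $c\le1$, apply (3.1) with $s=(\alpha+\varepsilon)/c$. The case $c>1$ is trivial. ∎

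**Procedures that are not ordered.** Given a monotone $\delta$, let $\delta^\circ$ be the ordered procedure with the same $R$. Suppose $P$ is a concave mixture, and construct $Q$ as above for $\delta^\circ$. Under $Q$, the coordinates outside $S$ are iid with the concave distribution function $\Lambda_s\circ F$, and those in $S$ are false nulls at 0.

Under both $P$ and $Q$, therefore, the labels are independent given the p-values, and the conditional null probabilities are ordered as the p-values are. So $V(\delta^\circ)$ is conditionally stochastically at most $V(\delta)$. The proof of Theorem 3.2 uses the error guarantee only under $Q$. We conclude:

> (∗) In a concave mixture, $\delta^\circ$ is at least as powerful as $\delta$, and it satisfies the conclusions of Theorem 3.2 whenever $\delta$ has the stated level.

**Proof of Corollary 3.1.** Fix $c\in(\alpha,\beta)$. Since $m\ge\beta$ on $(0,1]$, Lemma A.4(a) gives $P_n(R\ge k_n,\ \mathrm{FDP}(\delta^\circ)\le c)\to0$. Apply (∗) with (3.2) or (3.4), and then let $\varepsilon\to0$ and $c\uparrow\beta$. ∎

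### A4. Proofs for Section 4

Each $F^{(j)}$ is strictly concave, with left derivative $\nu_j$ at 1. Hence $a_I$ is continuous and strictly increasing on $(0,1]$, and $F_I(t)-\nu_It$ is nondecreasing.

**Proof of Theorem 4.1.** *Necessity.* Fix $I$ and $0<\nu\le\nu_I$, and put $s_j=\nu/\nu_j$. Fix also $\theta,\eta\in(0,1/2)$ and a grid $0=u_0<u_1<\dots<u_M<1$. For each $j\in I$ and $l\ge1$, apply Lemma A.3 to $\{R>nu_l\}$ under $P_j$. The union $S$ of the resulting index sets has size bounded independently of $n$.

Let $F'=\max_{j\in I}\Lambda_{s_j}\circ F^{(j)}$. Then $F'\le(1+\theta)F_I$, and $F'(t)-(1-\theta)\nu t$ is nondecreasing. Let $Q'$ be the iid model with marginal $F'$ and null probability $(1-\theta)\nu$. Obtain $Q$ by making the nulls in $S$ false with p-value 0. Lemma A.3 gives

$$
\liminf_nQ(R>nu_l)\ge(1-\eta)\max_{j\in I}\,(T_j(u_l)-\eta)_+^{s_j}.
$$

Lemma A.4(b), with $F=F_I$ and $k=\lceil nu_1\rceil$, gives

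$$
\alpha\ge E_Q[\mathrm{FDP}]\ge\nu\sum_{l=1}^M\big(a_I(u_l)-a_I(u_{l-1})\big)\,Q(R>nu_l)-5\theta-o(1).
$$

By (4.1), the variable $X=\max_{j\in I}\rho_j(Y_\nu)$ has survival function $\max_{j\in I}T_j^{s_j}$. Let $n\to\infty$ and then $\theta,\eta\to0$. We obtain $\nu Ea_I(X^-)\le\alpha$, where $X^-$ is the largest grid point strictly below $X$, or 0 if $X=0$. Refining the grid gives (4.3). The same argument applies along any subsequence.

*Sufficiency.* Fix $\eta$. To bound the FDR of (4.2) in an arbitrary model, condition on the labels and on the p-values of the false nulls. Suppose $\nu n$ nulls are true. We may assume $\nu>0$. All $o(1)$ terms below are uniform in the conditioning.

Let $N_0(t)$ count the true null p-values at most $t$, and let $\bar F$ be the conditional mean of $\hat F$. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)), the event

$$
\mathcal E=\Big\{\sup_t|N_0(t)/n-\nu t|\le d_n\Big\}
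$$

has probability at least $1-2e^{-2nd_n^2}$. Let $I=\{j:\bar F\ge F^{(j)}-2d_n\}$, which is nonrandom. On $\mathcal E$, every $j$ used in $\hat X$ belongs to $I$. If $I$ is empty, the FDR is $o(1)$, so assume that it is not.

For $j\in I$ and $b=\sqrt{d_n}$,

$$
\nu b\le1-\bar F(1-b)\le1-F^{(j)}(1-b)+2d_n .
$$

Hence $\nu\le\nu_I+o(1)$.

On $\mathcal E$ we have $\hat F\ge F_I-3d_n$. For large $n$, every rejected p-value is therefore at most $F_I^{-1}((1-\eta)\hat X+3d_n)$. So on $\mathcal E\cap\{\hat X>\eta\}$,

$$
\mathrm{FDP}\le\nu\,a_I((1-\eta)\hat X)+o(1)\le(1-\eta')\,\nu\,a_I(\hat X)+o(1).
$$

Here $\eta'>0$ depends only on $\eta$ and the models $P_j$, because $a_I((1-\eta)u)/a_I(u)$ is continuous and less than 1 on $[\eta,1]$.

Since $Y$ is stochastically at most $Y_\nu$, the FDR is at most $1-\eta'$ times the left side of (4.3), plus $o(1)$. That left side is at most $\alpha$ if $\nu\le\nu_I$. If $\nu>\nu_I$, it is at most $(\nu/\nu_I)\alpha=\alpha+o(1)$, because $Y_\nu$ is stochastically at most $Y_{\nu_I}$. Thus (4.2) has FDR level $\alpha$ for all $n$ beyond some $n(\eta)$.

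Choose $\eta_n\to0$ so slowly that $n\eta_n\to\infty$ and $n\ge n(\eta_n)$ for all large $n$. For the remaining $n$, reject nothing. Under $P_j$, the inequality $\hat F\ge F^{(j)}-d_n$ holds with probability tending to 1. Moreover $P_j(Y>y)=F^{(j)}(e^{-y/n})^n\to e^{-\nu_jy}$, so

$$
P_j(\rho_j(Y)>u)\to T_j(u),\qquad 0\le u<1. \tag{A.3}
$$

Hence $\liminf_nP_j(R/n>u)\ge T_j(u')$ for every $u'>u$. Right continuity of $T_j$ completes the proof. ∎

**Proof of Corollary 4.1.** Lemma A.4(a) shows that a limit $Z$ has the stated support. Theorem 3.2(a) and dominated convergence, applied for each $s$, give $\|Z\|\le\alpha$.

Conversely, suppose first that $Z\in\{0\}\cup(\beta_*,1-\pi]$, so that $Z=m(X)$ for some $X\in[0,1]$. For $J=1$ and $\nu=s(1-\pi)$, (4.1) shows that the left side of (4.3) equals $s\int_0^1P(Z>c)^s\,dc$. So (4.2) attains $X$. As $R/n\le\rho_1(Y)$, (A.3) gives $P(R/n>u)\to P(X>u)$ for every $u\in[0,1)$, including $u=0$. Thus $m(R/n)\to Z$ in law, and by Lemma A.4(a) so does the FDP.

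If $Z$ has an atom at $\beta_*>0$, move it up by a small $b$. Then multiply the variable by an independent Bernoulli variable with mean $1-b'$. For $s\ge\alpha$, the expression defining $\|\cdot\|$ becomes at most $(1-b')^\alpha(\alpha+b)$, which is at most $\alpha$ if $b$ is small relative to $b'$. For $s<\alpha$ the bound is automatic. Let $b,b'\to0$ and use a diagonal argument.

For the last assertion, let $Z$ equal $c$ with probability $\psi(x)$, where $x=c/\alpha$, and 0 otherwise. We need $sx\,\psi(x)^s\le1$. For $x\le e$ this follows from $se^{1-s}\le1$, and for $x\ge e$ from $ye^{-y/e}\le1$ with $y=sx$. ∎

### A5. Proofs for Section 5

**Proof of Theorem 5.1.** The laws allowed in (5.1) form a weakly compact set and $w$ is continuous, so the maximum exists.

For ordered procedures, the Glivenko-Cantelli theorem shows that the power is $Ew(m(R/n))+o(1)$. By Lemma A.4(a), it therefore converges to $Ew(Z)$ along any subsequence on which $\mathrm{FDP}\cdot\mathbf 1\{R\ge\sqrt n\}\to Z$ in law. Apply this to $\delta^\circ$. By (∗), every such limit has $\|Z\|\le\alpha$, which proves the upper bound. For the lower bound, apply Corollary 4.1 to $Z\mathbf 1\{Z>\beta_*\}$. This variable satisfies the constraint whenever $Z$ does, and gives the same value of $Ew$.

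(a) One direction follows from $W\le\overline W$. For the other, suppose $E\bar Z\le\alpha$ and $Ew(\bar Z)>w(\alpha)$. Choose $b>0$ with $b^\alpha\le\alpha(1-\alpha)$. Let $Z$ be distributed as $\bar Z$ with probability $b$, and equal $\alpha$ otherwise. Then $Ew(Z)>w(\alpha)$.

The function $\Phi(s)=\int_0^1P(Z>c)^s\,dc$ is convex, with $\Phi(1)\le\alpha$ and $\Phi(\alpha)\le\alpha+b^\alpha$. For $\alpha\le s\le1$,

$$
\Phi(s)\le\alpha+b^\alpha\,\frac{1-s}{1-\alpha}\le\alpha(2-s)\le\frac\alpha s .
$$

For $s<\alpha$ we have $s\Phi(s)\le\alpha$ because $\Phi\le1$. So $\|Z\|\le\alpha$.

(b) and (c) Let $\alpha<\beta_*$. If $\|Z\|\le\alpha$, then $Ew(Z)\le P(Z\ge\beta_*)\le\psi(\beta_*/\alpha)$, as in the proof of (3.2). The two-point laws of Corollary 4.1 give $W(\alpha)\ge w(c)\psi(c/\alpha)>0$ for every $c\in(\beta_*,1-\pi]$. Letting $\alpha\to0$ and then $c\downarrow\beta_*$ gives the limit. The bound on $\overline W$ follows from $w(1-\pi)=1$. ∎

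**Proof of Corollary 5.1.** Suppose that in a pure model $P_1$ with $\beta_*>\alpha$, we have $P_1(R/n>u)\ge q$ along a subsequence, for some $u,q>0$. For small $b>0$, put

$$
F^{(2)}=F^{(1)}-bF^{(1)}\log F^{(1)}\ \ge\ F^{(1)}.
$$

Its density decreases strictly from $\infty$ to $\nu_2=(1-b)\nu_1>\alpha$. So it defines a pure model $P_2$ with intrinsic bound 0.

Let $m_j$ be the function $m$ of $P_j$, and define $u_2$ by $m_2(u_2)=\alpha$. As $b\to0$, $m_2(u)\to m_1(u)>\alpha$, so $u_2<u$ for small $b$. Along the subsequence, the procedures attain the target $X_1$ that equals $u$ with probability $q$ and 0 otherwise, together with the constant target $X_2=u_2$. Condition (4.3) with $I=\{1,2\}$ and $\nu=\nu_2$ then reads

$$
E\,m_2\big(u_2\vee\rho_1(Y_{\nu_2})\big)\le\alpha .
$$

The variable inside the expectation is at least $\alpha$, and it equals $m_2(u)>\alpha$ with positive probability. This is a contradiction. ∎
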